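# On the loss from common money tolls in networks with multiple user classes and nearly fixed demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** When user classes differ in their value of time (VOT), common money tolls can achieve the time system optimum under fixed demand, but in general not under elastic demand. We determine the order of the worst-case loss of the best common tolls, relative to the cost of travel at the optimum, as demand approaches the fixed case. Travel times are separable, increasing and convex, the ratio of any two VOTs is at most a fixed $r>1$, and demand elasticities are at most $\eta<1$. With one origin the loss is of order $\eta$. In general networks with polynomial travel times of bounded degree and non-negative coefficients, it is of order $\sqrt\eta$. With arbitrary convex travel times and constant elasticity demands, it is asymptotic to $(r-1)/(2\ln(1/\eta))$. With arbitrary convex travel times and elasticities that are merely bounded by $\eta$, it does not tend to zero. The upper bounds do not depend on the size of the network or the number of classes. The last three lower bounds use one four link graph and two classes.

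## 1. Introduction

A system optimum is useful as a pricing benchmark if implementable tolls can come close to it. A user's VOT cannot be observed, so the natural instrument is a *common* money toll on each link, paid by all classes alike.

With fixed demand, such tolls achieve the time system optimum (TSO) exactly. This was shown by Cole *et al.* (2003) for one origin-destination (OD) pair, and by Yang and Huang (2004), Fleischer *et al.* (2004) and Karakostas and Kolliopoulos (2004) for general networks. Clark *et al.* (2009) showed that the result fails under elastic demand. They found small losses in two examples with constant elasticity demand, and asked for bounds on how close to TSO common tolls can come.

Related work addresses different questions. Karakostas and Kolliopoulos (2009) extend the complementarity approach to toll design to elastic demand. Chau and Sim (2003) bound the inefficiency of untolled elastic equilibria. Han and Yang (2008) and Yang *et al.* (2010) bound the inefficiency of a *given* toll scheme. Graf *et al.* (2026) characterise the dynamic flows that tolls implement exactly. We know of no earlier bound on the loss of the *best* common tolls in terms of the demand elasticity.

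In this paper we give such bounds, with examples that match them. Travel demand is often fairly inelastic, so one might expect the fixed demand theorem to survive with an error proportional to the elasticity. This is true with one origin and false with two. With two origins, the worst-case error already has square root order for affine travel times. For general convex travel times and constant elasticities it decays only logarithmically, and we find its exact leading constant.

Section 2 gives the model and summarises the results. Section 3 proves the upper bounds, Section 4 constructs the examples, and Section 5 concludes.

## 2. The Multiple User Class Problem with Bounded Elasticity

Consider a finite directed network. The travel time $t_a(v_a)$ on link $a$ is non-negative, continuously differentiable, convex and strictly increasing on $[0,\infty)$.

A *type* $i$ is a user class on an OD pair, whose distinct end nodes are joined by at least one path. There are finitely many types, and a class need not be present on every OD pair. We choose the money unit so that each VOT $\beta_i$ lies in $[1,r]$, where $r>1$. Non-negative path flows $f$ determine the demand $q_i$ and link flow vector $v^i$ of each type, and the aggregate flow $v=\sum_i v^i$.

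The demand function $D_i$ takes a cost in time units as its argument. It is a strictly decreasing, piecewise continuously differentiable bijection of $(0,\infty)$, with inverse $g_i$. Throughout, it has *elasticity at most* $\eta\in(0,1)$:

$$-\mu D_i'(\mu)\le \eta D_i(\mu). \tag{1}$$

Equivalently, $\mu^\eta D_i(\mu)$ is non-decreasing. We speak of *constant elasticities* if each $D_i(\mu)$ is proportional to $\mu^{-\eta_i}$, with $0<\eta_i\le\eta$. Write

$$\bar\eta=\frac{\eta}{1-\eta},\qquad \Lambda=\ln(1/\eta).$$

A flow with positive demands is a user equilibrium (UE) under common tolls $\tau$ if, with $\mu_i=g_i(q_i)$,

$$\sum_{a\in p}\Big(t_a(v_a)+\frac{\tau_a}{\beta_i}\Big)\ge\mu_i \tag{2}$$

for every path $p$ of every type $i$, with equality on the paths that type $i$ uses. For given tolls, $v$ and $q$ are unique (Clark *et al.*, 2009, Appendix).

### 2.1. The Loss Relative to TSO

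Let $T(v)=\sum_a v_at_a(v_a)$ and $U_i(q)=\int_1^q g_i$. The TSO maximises the economic benefit $\sum_iU_i(q_i)-T(v)$.

By (1), $g_i(s)\le g_i(1)s^{-1/\eta}$ for $s\ge1$, and the reverse inequality holds for $s\le1$. Hence $U_i$ is bounded above and tends to $-\infty$ at zero. A TSO therefore exists and has positive demands. Its aggregate flows and demands are unique by strict concavity. We mark it with an asterisk.

Let $m_a=t_a(v_a^*)+v_a^*t_a'(v_a^*)$ be the marginal link costs. The necessary and sufficient optimality conditions say that $\mu_i^*=g_i(q_i^*)$ is the least $m$-cost of a path for type $i$, and that every used path attains it. Put

$$T^*=T(v^*),\qquad C^*=\sum_i\mu_i^*q_i^*=m\cdot v^*,\qquad R^*=C^*-T^*.$$

These are the total travel time, total generalised cost and toll revenue at first best, all in time units.

The *loss* of a flow is its shortfall in economic benefit:

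$$L=\sum_i I_i+T(v)-T^*,\qquad I_i=\int_{q_i}^{q_i^*}g_i. \tag{3}$$

Let $L_{\min}$ be the infimum of $L$ over equilibria with common tolls $\tau\ge0$. This is the optimality gap of the bi-level program (18) of Clark *et al.* (2009). Total user benefit $\int_0^q g_i$ is infinite here, as it is in their examples, so we measure the loss against $T^*$ or $C^*$.

Since $g_i$ is decreasing,

$$I_i\le\mu_i(q_i^*-q_i). \tag{4}$$

If $q_i\le q_i^*$, then $I_i=\int_{\mu_i^*}^{\mu_i}-yD_i'(y)\,dy\le\eta\int_{\mu_i^*}^{\mu_i}D_i(y)\,dy$. On this range $D_i(y)\le q_i^*$ and $D_i(y)\le q_i(\mu_i/y)^\eta$. Therefore

$$I_i\le\eta\, q_i^*(\mu_i-\mu_i^*)\quad\text{and}\quad I_i\le\bar\eta\,\mu_iq_i\qquad\text{if }q_i\le q_i^*. \tag{5}$$

The loss separates into errors in demand, link flow and routing.

**Lemma 1.** *For every flow with positive demands, $L=\sum_iE_i+\sum_aB_a+\sum_i\rho_i$, where*

$$E_i=\int_{q_i}^{q_i^*}(g_i-\mu_i^*),\qquad B_a=v_at_a(v_a)-v_a^*t_a(v_a^*)-m_a(v_a-v_a^*),\qquad \rho_i=m\cdot v^i-\mu_i^*q_i.$$

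*All these terms are non-negative.*

*Proof.* Add the terms and use $m\cdot v^*=\sum_i\mu_i^*q_i^*$ to recover (3). Non-negativity follows respectively from the monotonicity of $g_i$, the convexity of $v_at_a(v_a)$, and the fact that $\mu_i^*$ is a least path cost. □

### 2.2. Summary of Results

Table 1 bounds the supremum of the relative loss over all instances meeting the conditions of each row. We say that travel times have *degree at most* $d$, where $d\ge1$, if $vt_a'(v)\le d\,t_a(v)$ for all $a$ and $v$. This covers polynomials of degree at most $d$ with non-negative coefficients, including Bureau of Public Roads functions. Put

$$\varepsilon=\sqrt{(d+1)(r-1)\bar\eta}.$$

All asymptotic statements are for $\eta\to0$ with $r$ and $d$ fixed.

TABLE 1. Worst-case loss of the best common money tolls, with convex travel times and elasticity at most $\eta$.

| Further conditions | Ratio | Lower bound | Upper bound |
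|---|---|---|---|
| One origin | $L_{\min}/C^*$ | $\dfrac{(r-1)^2}{128(r+1)^2}\,\eta$ | $(r-1)\eta$ |
| Degree at most $d$ | $L_{\min}/T^*$ | $\Big(\tfrac12\sqrt{\tfrac d{d+2}}-o(1)\Big)\varepsilon$ | $(2+o(1))\varepsilon$ |
| Constant elasticities | $L_{\min}/C^*$ | $(1-o(1))\dfrac{r-1}{2\Lambda}$ | $(1+o(1))\dfrac{r-1}{2\Lambda}$ |
| None | $L_{\min}/C^*$ | $\dfrac{r-1}{2(r+1)}$ | $r-1$ |

## 3. Guarantees for Common Money Tolls

### 3.1. Capped Equilibria in a General Network

All four upper bounds use tolls that hold each link flow at or below $1+\gamma$ times its TSO value. Obtaining tolls as multipliers of flow constraints is the method of the 2004 papers cited above, and of Karakostas and Kolliopoulos (2009). We claim no novelty for the next lemma, but prove it in the form we need.

**Lemma 2.** *Let $\gamma\ge0$ and $c=(1+\gamma)v^*$. There are tolls $\tau\ge0$ and a corresponding UE with $v\le c$ and $\tau\cdot(c-v)=0$.*

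*Proof.* Let $\Omega$ be the polytope of path flows with $v\le c$. For $0\le y\le c$ define

$$H(f,y)=\sum_i\beta_i\big(U_i(q_i)-t(y)\cdot v^i\big).$$

The value $H(f^*,y)$ is bounded below uniformly in $y$. Each $U_i$ is bounded above and tends to $-\infty$ at zero. So there is a $\delta\in(0,\min_iq_i^*)$ such that $H(f,y)<H(f^*,y)$ for all such $y$ whenever some $q_i\le\delta$.

Let $\Omega_\delta$ be the compact convex subset of $\Omega$ on which all $q_i\ge\delta$. There $H$ is continuous, and concave in $f$. By Kakutani's theorem, some $f\in\Omega_\delta$ maximises $H(\cdot,v(f))$ over $\Omega_\delta$. At this point the constraints $q_i\ge\delta$ are slack.

The other constraints are linear, so the KKT conditions hold. They give multipliers $\tau\ge0$ with $\tau\cdot(c-v)=0$ and

$$\beta_ig_i(q_i)\le\sum_{a\in p}\big(\beta_it_a(v_a)+\tau_a\big),$$

with equality on used paths. This is (2). □

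We call this a *$\gamma$-capped equilibrium*. We next compare it with the scaled optimum $(1+\gamma)f^*$. Comparison with a scaled optimum is familiar from Roughgarden and Tardos (2002).

**Lemma 3.** *At a $\gamma$-capped equilibrium, write $t=t(v)$ and $Z=t\cdot(c-v)\ge0$. Then*

$$L\le\sum_iI_i+T(c)-T^*-Z, \tag{6}$$

$$\sum_i\beta_i\mu_i\big((1+\gamma)q_i^*-q_i\big)\le(r-1)T(c)+Z. \tag{7}$$

*If $\gamma=0$, then also*

$$\sum_i(\mu_i-\mu_i^*)(q_i^*-q_i)+\sum_aB_a+\sum_i\rho_i\le(r-1)R^*. \tag{8}$$

*Proof.* Since $v\le c$, we have $t\cdot c\le T(c)$. Also $T(v)=t\cdot c-Z$, which gives (6).

By (2),

$$\beta_i\mu_iq_i=(\beta_it+\tau)\cdot v^i,\qquad \beta_i\mu_iq_i^*\le(\beta_it+\tau)\cdot v^{*i}.$$

Multiply the second relation by $1+\gamma$, subtract the first and sum over $i$. The tolls cancel because $\tau\cdot(c-v)=0$, leaving

$$\sum_i\beta_i\mu_i\big((1+\gamma)q_i^*-q_i\big)\le\sum_i\beta_i\,t\cdot\big((1+\gamma)v^{*i}-v^i\big). \tag{9}$$

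The right side is at most $r\,t\cdot c-t\cdot v=(r-1)\,t\cdot c+Z$. This proves (7).

Now let $\gamma=0$ and put $z=m-t\ge0$. Then

$$t\cdot(v^{*i}-v^i)=\mu_i^*(q_i^*-q_i)-\rho_i+z\cdot(v^i-v^{*i}).$$

Substituting in (9) gives

$$\sum_i\beta_i\big[(\mu_i-\mu_i^*)(q_i^*-q_i)+\rho_i\big]\le r\,z\cdot v-z\cdot v^*=(r-1)\,z\cdot v-z\cdot(v^*-v).$$

Each bracket is non-negative, so the factors $\beta_i\ge1$ may be dropped. Since $T^*\ge t\cdot v^*$, we have $\sum_aB_a\le z\cdot(v^*-v)$. Finally, $z\cdot v=R^*-\sum_aB_a\le R^*$. Together these give (8). □

With one origin, capping cannot make any journey much more expensive than it is at first best. Fleischer (2005) found the analogous phenomenon under fixed demand, where small tolls suffice in single source networks.

**Lemma 4.** *If all types share one origin, then at a $0$-capped equilibrium $\mu_i\le r\mu_i^*$ for every $i$.*

*Proof.* Discard nodes that cannot be reached from the origin. Let $\pi(j)$ and $\sigma(j)$ be the least costs of reaching node $j$ under link costs $m$ and $t+\tau$ respectively. If type $i$ has destination $j$, then $\mu_i^*=\pi(j)$ and $\mu_i\le\sigma(j)\le r\mu_i$. It is therefore enough to show that

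$$S=\{j:\sigma(j)>r\pi(j)\}$$

contains no destination.

Suppose that it contains one. Every type with destination in $S$ has $\mu_i>\mu_i^*$, and so $q_i<q_i^*$. The origin is outside $S$, so the net flow into $S$ is smaller under $v$ than under $v^*$. The flow leaving $S$ is no larger under $v$. Hence some link $a=(j,j')$ entering $S$ has $v_a<v_a^*$.

This link has $\tau_a=0$ and $t_a\le m_a$. It is used at TSO, so $\pi(j')=\pi(j)+m_a$. Thus

$$\sigma(j')\le\sigma(j)+m_a\le r\pi(j)+m_a\le r\pi(j'),$$

contradicting $j'\in S$. □

### 3.2. Upper Bounds on the Loss

These lemmas give the last column of Table 1.

**Proposition 1.** *Under the assumptions of Section 2, the following hold.*

*(a) If all types share one origin, then $L_{\min}\le(r-1)\eta\,C^*$.*

*(b) If travel times have degree at most $d$ and $\varepsilon\le1-1/r$, then $L_{\min}\le(e^{2\varepsilon}-1)T^*$.*

*(c) With constant elasticities, $L_{\min}\le(1+o(1))\dfrac{r-1}{2\Lambda}C^*$, where the $o(1)$ term depends only on $r$ and $\eta$.*

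*(d) In all cases, $L_{\min}\le(r-1)R^*\le(r-1)C^*$.*

*Proof.* (a) Take $\gamma=0$, so that $L\le\sum_iI_i$ by (6). Types with $q_i>q_i^*$ have $I_i<0$. For the others, (5) and Lemma 4 give $I_i\le\eta(r-1)\mu_i^*q_i^*$.

(b) Take $\gamma=\varepsilon/(d+1)$ and put $\alpha=\bar\eta/\gamma=\varepsilon/(r-1)$. The hypothesis says that $\alpha r\le1$. We claim that every type satisfies

$$I_i\le\alpha\beta_i\mu_i\big((1+\gamma)q_i^*-q_i\big).$$

If $q_i\le q_i^*$, this follows from $I_i\le\alpha\gamma\mu_iq_i$ and $\gamma q_i\le(1+\gamma)q_i^*-q_i$. If $q_i>q_i^*$, then (4) and $\alpha\beta_i\le1$ give $I_i\le\alpha\beta_i\mu_i(q_i^*-q_i)$, which is stronger.

Summing, and using (6), (7) and $\alpha\le1$, we obtain

$$L\le(1+\varepsilon)T(c)-T^*.$$

The degree condition makes $t_a(v)/v^d$ non-increasing, so $T(c)\le(1+\gamma)^{d+1}T^*\le e^\varepsilon T^*$. The bound follows.

(c) Take $\gamma=0$, and put

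$$X=\frac1{\eta\Lambda^2},\qquad\alpha=\frac1{(1-\eta)\ln X}.$$

For small $\eta$ we have $X>1$ and $\alpha r\le1$. Define the non-negative sums

$$Y=\sum_{i:\ \mu_i>X\mu_i^*}\mu_i(q_i^*-q_i),\qquad Y'=\sum_{i:\ \mu_i<\mu_i^*}\mu_i(q_i-q_i^*).$$

A type in the first sum has $q_i^*/q_i=(\mu_i/\mu_i^*)^{\eta_i}\ge1+\eta_i\ln X$. Applying (5) with its own elasticity gives

$$I_i\le\frac{\eta_i}{1-\eta}\,\mu_iq_i\le\alpha\mu_i(q_i^*-q_i).$$

For types in the second sum we use (4). For all other types, (5) gives $I_i\le\eta X\mu_i^*q_i^*$. Hence (6) becomes

$$L\le\alpha Y-Y'-Z+\eta XC^*. \tag{10}$$

Inequalities (7) and (8) give two bounds on $Y$:

$$Y\le(r-1)T^*+rY'+Z,\qquad(1-1/X)\,Y\le(r-1)R^*.$$

Substitute each in (10), use $\alpha r\le1$, and keep the better result:

$$L\le\frac{\alpha(r-1)}{1-1/X}\min(T^*,R^*)+\eta XC^*.$$

Now $\min(T^*,R^*)\le C^*/2$, while $X\to\infty$, $\alpha\Lambda\to1$ and $\eta X=\Lambda^{-2}$. This proves (c).

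(d) Take $\gamma=0$. By (4), $E_i\le(\mu_i-\mu_i^*)(q_i^*-q_i)$. Lemma 1 and (8) complete the proof. □

## 4. Some Small Examples

The lower bounds below hold for every UE under every vector of common tolls, even if negative tolls are allowed. Error terms $o(1)$ are uniform over these equilibria.

For a type with constant elasticity $\eta$, a change of variable gives

$$E_i=\mu_i^*q_i^*\,\psi(\mu_i/\mu_i^*),\qquad\psi(x)=\eta\int_1^x(s-1)s^{-1-\eta}\,ds. \tag{11}$$

The function $\psi$ decreases on $(0,1]$ and increases on $[1,\infty)$.

### 4.1. 1 Link Example

Take one link with $t(v)=v/2$, and two classes with VOTs $1$ and $r$. Each has demand $(\mu/2)^{-\eta}$. Then $q_1^*=q_2^*=1$, $m=2$ and $C^*=4$.

**Proposition 2.** *Every UE of this example has $L\ge\dfrac{(r-1)^2}{128(r+1)^2}\,\eta\,C^*$.*

*Proof.* Let $\delta=(r-1)/(4(r+1))<1/4$. We must show that $L\ge\eta\delta^2/2$.

The link term in Lemma 1 is $2(t-1)^2$, which settles the case $t\ge3/2$. Otherwise put $x_i=\mu_i/2$. Eliminating the toll from (2) gives

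$$2r(x_2-1)-2(x_1-1)=(r-1)(t-2).$$

Hence $|x_i-1|\ge\delta$ for some $i$. Since $s^{-1-\eta}\ge1/2$ for $0<s\le5/4$, equation (11) gives $E_i\ge\eta\delta^2/2$. □

### 4.2. 4 Link Example

The network has nodes I, II and III, and parameters $n\ge1$, $M>0$ and $\ell>0$. For each link $j$ there is one type $j$, travelling from the tail of that link to its head. Table 2 gives the data. There are two classes and two origins.

TABLE 2. The four link network.

| $j$ | Link and OD pair | $t_j(v)$ | VOT | $D_j(\mu)$ |
|---|---|---|---|---|
| 1 | I → III | $v^n/(n+1)$ | $1$ | $\mu^{-\eta}$ |
| 2 | II → III | $1-\eta+\eta v/2$ | $r$ | $\mu^{-\eta}$ |
| 3 | I → II | $\ell(v/M)^n/(n+1)$ | $1$ | $M(\mu/\ell)^{-\eta}$ |
| 4 | II → I | $\ell(v/M)^n/(n+1)$ | $1$ | $M(\mu/\ell)^{-\eta}$ |

Types 3 and 4 have one path each. Type 1 also has a detour along links 3 and 2, and type 2 has a detour along links 4 and 1. Denote the detour flows by $h_1$ and $h_2$.

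Send each type along its own link, with $v^*=(1,1,M,M)$. Then $m=(1,1,\ell,\ell)=\mu^*$, and each detour has marginal cost $1+\ell$. So this flow is the TSO, and

$$C^*=2+2\ell M,\qquad T^*\le\frac{n+2+2\ell M}{n+1},\qquad\rho_1+\rho_2=\ell(h_1+h_2). \tag{12}$$

At TSO, the high VOT class is on the slow link 2 and the low VOT class is on the fast link 1. Pricing link 1 encourages them to exchange routes. To prevent this, links 3 and 4 must carry tolls that are very large for the many short trips using them.

Call a UE *direct* if types 1 and 2 both put positive flow on their own links. Otherwise call it *diverted*, so that $h_1=q_1$ or $h_2=q_2$.

**Lemma 5.** *At any UE of this network:*

*(i) If the UE is direct, then $\mu_3+\mu_4\ge(r-1)(1-\eta-t_1-t_4)$.*

*(ii) We have $t_1\le1+L$ and $t_3,t_4\le\ell+L/M$.*

*(iii) If $L\le1$, then $q_1,q_2\ge1-o(1)$.*

*(iv) If $\mu_3+\mu_4\ge X\ell$ with $X\ge1$, then $L\ge\ell M\eta X^{-\eta}(X-2-2\ln X)$.*

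*Parts (i)–(iii) remain true for any demands $D_3,D_4$ as in Section 2 with $D_3(\ell)=D_4(\ell)=M$.*

*Proof.* (i) The equilibrium conditions of types 1 and 2, in money units, give

$$t_1+\tau_1\le t_3+\tau_3+t_2+\tau_2,\qquad rt_2+\tau_2\le rt_4+\tau_4+rt_1+\tau_1.$$

Add them, and use $\mu_3=t_3+\tau_3$, $\mu_4=t_4+\tau_4$ and $t_2\ge1-\eta$.

(ii) For $j=3,4$, Lemma 1 gives

$$L\ge B_j=v_j(t_j-\ell)+\ell M\frac n{n+1}. \tag{13}$$

If $t_j>\ell$ then $v_j>M$, so $t_j-\ell\le L/M$. The same argument applies to link 1, with $\ell$ and $M$ replaced by 1.

(iii) Fix $\delta\in(0,1)$. If $q_j\le1-\delta$ for $j=1$ or $2$, then $E_j\ge\int_{1-\delta}^1(s^{-1/\eta}-1)\,ds$. This tends to infinity as $\eta\to0$.

(iv) For $x>0$ put $x'=\min(x,X)$. Then

$$\psi(x)\ge\eta X^{-\eta}(x'-1-\ln X).$$

For $x\le1$ the right side is non-positive. For $x>1$, integrate (11) only as far as $x'$ and use $s^{-\eta}\ge X^{-\eta}$. Apply this inequality to $\mu_3/\ell$ and $\mu_4/\ell$, whose truncations sum to at least $X$, and use $L\ge E_3+E_4$.

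Changing $D_3$ and $D_4$ as stated leaves the TSO unchanged, and their form was used only in (iv). □

When $n$ is large, links 1, 3 and 4 behave like links of fixed capacity.

**Lemma 6.** *Let $n=\eta^{-3}$ and $\ell M=1/\Lambda$, where $M\to\infty$ and $M\le\eta^{-2}$. Allow any demands $D_3,D_4$ as in the last sentence of Lemma 5. Then a UE with $L\le1$ satisfies*

$$\mu_3+\mu_4\ge(r-1)(1-L-o(1))\quad\text{if it is direct},$$

$$\min(q_3,q_4)\le M-1+o(1)\quad\text{if it is diverted}.$$

*Proof.* By Lemma 5(ii), $t_4=o(1)$ and $v_1\le(2(n+1))^{1/n}=1+o(1)$. The same lemma gives

$$v_3,v_4\le M\big((n+1)(1+\Lambda)\big)^{1/n}=M\big(1+O(\eta^3\Lambda)\big)=M+o(1).$$

If $v_1\le1$, then $t_1\le1/(n+1)$. If $v_1>1$, then (13) for link 1 gives $t_1\le v_1t_1\le L+v_1-n/(n+1)$. In both cases $t_1\le L+o(1)$, and Lemma 5(i) proves the first assertion.

For the second, use $q_3=v_3-h_1$, $q_4=v_4-h_2$ and Lemma 5(iii). □

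Three choices of parameters now give the remaining lower bounds in Table 1.

**Proposition 3.** *Fix $r>1$. The four link network, with two classes, has the following instances.*

*(a) For each fixed $d\ge1$, there are instances with travel times of degree at most $d$ and all elasticities constant and equal to $\eta$, in which every UE has*

$$L\ge\Big(\frac12\sqrt{\frac d{d+2}}-o(1)\Big)\varepsilon\,T^*.$$

*(b) There are instances with convex travel times and all elasticities constant and equal to $\eta$, in which every UE has*

$$L\ge(1-o(1))\frac{r-1}{2\Lambda}\,C^*.$$

*(c) For every $\eta_0\in(0,1)$ and $\lambda<(r-1)/(2(r+1))$, there is an instance with convex travel times and elasticity at most $\eta_0$, in which every UE has $L\ge\lambda C^*$.*

*Proof.* (a) Choose

$$n=d,\qquad2\ell=\sqrt{\eta(r-1)\frac{d(d+2)}{d+1}},\qquad M=\frac{d+2}{2\ell}.$$

We show that $L\ge(2-o(1))\ell$, and so may assume $L\le2\ell$.

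The term $B_1$ is a strictly convex function of $v_1$, independent of $\eta$, with minimum zero at 1. Since $L\to0$, it follows that $v_1\to1$ and $t_1\to1/(d+1)$. Lemma 5(ii) gives $t_4\to0$.

Suppose the UE is diverted, and note that $v_1=q_1-h_1+h_2$. If $h_1=q_1$, then $h_2=v_1$. If $h_2=q_2$, then $h_1=q_1+q_2-v_1$. In both cases Lemma 5(iii) gives $h_1+h_2\ge2-o(1)$. By (12) and Lemma 1, $L\ge(2-o(1))\ell$.

Suppose instead that it is direct. By Lemma 5(i), we may apply Lemma 5(iv) with

$$X=(1-o(1))\frac{(r-1)d}{(d+1)\ell}.$$

This has order $\eta^{-1/2}$, so $X\to\infty$ and $X^{-\eta}\to1$. Therefore

$$L\ge(1-o(1))\,\eta M\,\frac{(r-1)d}{d+1}=(2-o(1))\ell.$$

By (12), $T^*\le2(d+2)/(d+1)$. In either case, then,

$$\frac L{T^*}\ge(1-o(1))\,\ell\,\frac{d+1}{d+2}=\frac{1-o(1)}2\sqrt{\frac d{d+2}}\;\varepsilon.$$

(b) Fix $\kappa\in(0,1)$ and choose

$$n=\eta^{-3},\qquad M=\frac\kappa{\eta\Lambda},\qquad\ell=\frac\eta\kappa.$$

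Lemma 6 applies, and $C^*=2+o(1)$. We may assume that $L\le(r-1)/\Lambda$.

Suppose the UE is diverted. By Lemma 6, for some $j\in\{3,4\}$ the ratio $x=\mu_j/\ell$ satisfies

$$1-o(1)\le M(1-x^{-\eta})\le M\eta\ln x=\frac{\kappa\ln x}\Lambda.$$

Fix $b$ with $1<b<1/\kappa$. For small $\eta$ we then have $x\ge\eta^{-b}$. Lemma 5(iv) with $X=\eta^{-b}$ gives $L\ge(1-o(1))\eta^{1-b}/\Lambda$. This tends to infinity, a contradiction.

So the UE is direct, and Lemma 6 gives $\mu_3+\mu_4\ge(1-o(1))(r-1)$. Apply Lemma 5(iv) with $X=(1-o(1))(r-1)/\ell$, which has order $1/\eta$. We obtain

$$L\ge(1-o(1))\,\eta M(r-1)=(\kappa-o(1))\frac{r-1}\Lambda.$$

Divide by $C^*$ and let $\kappa$ tend to 1 sufficiently slowly as $\eta\to0$.

(c) Fix $u>0$ with $2\lambda<u<(r-1)/(r+1)$. For small $\eta\le\eta_0$, choose $n=\eta^{-3}$, $M=\eta^{-2}$ and $\ell=1/(M\Lambda)<u$. Replace the demands of types 3 and 4 by

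$$D(\mu)=\begin{cases}M(\mu/\ell)^{-\eta^3},&\mu\le u,\\[2pt] M(u/\ell)^{-\eta^3}(\mu/u)^{-\eta},&\mu\ge u.\end{cases}$$

This function has elasticity at most $\eta$, with $D(\ell)=M$ and $D(u)=M(1-O(\eta^3\Lambda))=M-o(1)$. Again $C^*=2+o(1)$. We show that $L\ge u-o(1)$, and so may assume $L\le u$.

First, some $j\in\{3,4\}$ has $q_j\le M-1+o(1)$. For a diverted UE this is Lemma 6. For a direct UE, that lemma gives

$$\max(\mu_3,\mu_4)\ge\tfrac12(r-1)(1-u-o(1))\ge(1+\delta)u$$

for some fixed $\delta>0$ and all small $\eta$, by the choice of $u$. The corresponding demand is at most $M(1+\delta)^{-\eta}$. This is below $M-1$ for small $\eta$, because $M\eta\to\infty$.

On the interval from $q_j$ to $D(u)$ we have $g_j\ge u$. Hence

$$L\ge E_j\ge(u-\ell)\big(D(u)-q_j\big)\ge u-o(1).$$

Since $u>2\lambda$, any sufficiently small $\eta$ gives the required instance. □

No OD pair in this network is shared by two classes. The obstruction is therefore different from that of Clark *et al.* (2009), who compare classes on the same OD pair.

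## 5. Conclusions and Further Work

The fixed demand theorem for common money tolls is stable at a linear rate in the elasticity when there is one origin. With two origins it is much less stable. Bounded degree travel times give a square root rate. General convex travel times with constant elasticities give the rate $(r-1)/(2\ln(1/\eta))$. Without either restriction, a small elasticity does not ensure a small loss.

These are worst-case results. The four link examples mix trips of very different lengths, and the bounds are most informative for small $\eta$. For instance, the hypothesis of Proposition 1(b) fails at the values $r=2$ and $\eta=0.35$ used by Clark *et al.* (2009).

Three questions remain. The upper and lower constants in the square root rate differ by a factor of at most $4\sqrt3$, and the exact constant is open. The dependence on $r$ in the first and last rows of Table 1 is not determined. Finally, Lemma 2 is an existence argument, and we do not give an efficient algorithm for finding its tolls.
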